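\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{^{\rm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\wh}{\widehat}
\newcommand{\rank}{\operatorname{rank}}

\title{Minimax Estimation of Survey Means from a Low-Rank Data Matrix without a Response Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix completion is used to handle item nonresponse in large surveys. Under a logistic response model, Mao, Wang and Yang (2019) bounded the average squared error of $L$ estimated population means by order $kL^{-1}\log n$, where $k$ is the rank and $n$ is the sample size. We study what can be achieved without a response model. Items are answered independently, with arbitrary unknown probabilities in a known interval $[p_-,p_+]$, and we put $\rho=(p_+-p_-)/(p_++p_-)$. Assume Poisson sampling, a fixed known rank, bounded and pervasive factors, unknown loadings in quantitative general position, and $p_-+p_+>1$. Then the minimax risk is of exact order
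\[
n^{-1}+L^{k-1}\rho^{2L}.
\]
This gives the number of questions needed for root-$n$ estimation up to an additive constant. We also find, for every rank, the exact large-sample minimax error for a single mean in the worst case over known loadings in general position. As $L$ grows, this error has a sharp transition at $k/L=2p_-/(p_-+p_+)$, although row-by-row completion already fails when $k/L>p_-$.
\end{abstract}

\section{Introduction}

A survey such as the National Health and Nutrition Examination Survey asks each participant many related questions, and most participants leave some of them unanswered. The usual targets are the population means of the questions. Because the questions are related, it is natural to model the data matrix as a low-rank matrix plus noise.

Mao, Wang and Yang (2019) used this structure for imputation and then applied a doubly robust estimator. Their Theorem~3 bounds the squared error, averaged over $L$ questions, by $O_p(kL^{-1}\log n)$, where $k$ is the rank left after removing covariates. It assumes that the response probabilities follow a logistic model in those covariates, as does the extension to mixed data by Mao, Wang, Wang and Yang (2024). When the response probabilities are known, however, weighting alone has error of order $n^{-1}$. The low-rank structure can therefore improve on the rate of weighting only when the response model is in doubt. We ask how much it can deliver in that case.

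Existing methods for unknown response probabilities fall into three groups. The first recovers the matrix, or its rows, rather than the column means (Wang et al., 2021; Mehrotra et al., 2026; Chen et al., 2026). The second estimates both the outcome matrix and the matrix of probabilities. Abadie et al.\ (2024) bound the bias of a column mean by the product of the two estimation errors. With their completion rates, a root-$n$ guarantee requires structured probabilities and a number of columns polynomial in $n$. The third group works with a fixed number of columns and regresses each row on estimated loadings (Imbens et al., 2021; Lei and Ross, 2023). It attains the root-$n$ rate for subjects whose observed entries determine their factors. A population mean also involves the subjects who answer too few questions. To our knowledge, the minimax risk for such a mean has not been determined.

We keep independent item responses and assume only that their probabilities lie in $[p_-,p_+]$. Let $\rho=(p_+-p_-)/(p_++p_-)$. There are three results.

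First, we give a lower bound for each loading matrix with pervasive factors, even if it is known. Imagine a subject who skips each question with probability $\rho^2$. Up to a constant, the risk is at least the probability that this subject's answers fail to determine the factors.

Second, we attain this bound for unknown loadings in general position, under the regularity conditions of Section~3 and with $p_-+p_+>1$. The minimax risk is $n^{-1}+L^{k-1}\rho^{2L}$ up to constants. It decays exponentially in $L$ until it reaches the sampling error. Both the base $\rho$ and the power of $L$ improve on row-by-row completion. Without general position, our bounds differ by a factor of at most order $L^{k-1}$.

Third, for known loadings in general position and any rank, we compute the worst-case large-sample error exactly. It is exponentially small when $k/L$ stays below $2p_-/(p_-+p_+)$. Above this value, the low-rank structure gives asymptotically no protection in the worst case.

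Several ideas come from earlier work. Non-identifiability under heterogeneous observation probabilities is familiar from capture--recapture (Link, 2003). Identified sets that shrink exponentially with the length of a panel appear in Chernozhukov et al.\ (2013) and Davezies et al.\ (2021). For rank one, our weight has the form of Good and Toulmin (1956), and it is close to the weights of Lee and Weidner (2021), whose error is a power of the relative error in a reference propensity score. The duality between polynomial approximation and indistinguishable priors, and its study by complex analysis, follow Wu and Yang (2019) and Polyanskiy et al.\ (2017). Our imaginary perturbation is in the spirit of the products of Salem and Zygmund (1947). Half of Theorem~4 is a discrete restricted-range inequality of the kind studied by Mhaskar and Saff (1985).

Section~2 describes the model and the estimator. Section~3 states the results, and Section~4 discusses their limits. All proofs are in the Supplementary Materials at the end of the paper.

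\section{Basic Setup}

\subsection{Notation and Model}

A finite population has $N$ subjects, and the questions are indexed by $[L]=\{1,\ldots,L\}$. The super-population model is
\[
y_{ij}=u_i\T v_j+\epsilon_{ij},\qquad u_i,v_j\in\R^k,
\]
with non-random factors $u_i$ and loadings $v_j$. The targets are $\theta_j=N^{-1}\sum_{i=1}^Ny_{ij}$, and we write $\theta=(\theta_1,\ldots,\theta_L)\T$. Let $V$ be the $L\times k$ matrix with rows $v_j\T$, and let $a_i=Vu_i$. We say that $V$ is in \emph{general position} if any $k$ of its rows are linearly independent.

Subject $i$ has sampling indicator $I_i$ and inclusion probability $\pi_i$. The response indicator $r_{ij}$ has mean $p_{ij}\in[p_-,p_+]$. For each sampled subject we observe $S_i=\{j:r_{ij}=1\}$ and the subvector $y_{iS_i}$. The probabilities $p_{ij}$ may be related to the factors in any way. If the subjects have distinct covariates, then every array $(p_{ij})$ is a function of those covariates. The model thus amounts to missingness at random with no restriction on the form of the response function. Put
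\[
q=\frac{p_-+p_+}{2},\qquad \rho=\frac{p_+-p_-}{p_++p_-},
\]
so that $|1-p_{ij}/q|\le\rho$.

For $S\subset[L]$, let $V_S$ consist of the rows of $V$ in $S$, and let $V_S^+$ be its Moore--Penrose inverse. For $p\in[0,1]^L$, write $p^S=\prod_{j\in S}p_j$. The symbol $E_p$ denotes expectation over a random set $S$ containing each $j$ independently with probability $p_j$. The central quantity is
\begin{equation}\label{eq:Z}
Z(V)=\sum_{S:\,\rank V_S<k}(1-\rho^2)^{|S|}\rho^{2(L-|S|)}.
\end{equation}
In general position the sum is over $|S|<k$, and $Z(V)\asymp L^{k-1}\rho^{2L}$ for fixed $k$ and $\rho$.

\subsection{Non-identifiability of $\theta_j$}\label{sec:nonid}

Let $x_1,\ldots,x_L$ be independent signs with mean $\rho$, and set $p_j=q(1-\rho x_j)\in\{p_-,p_+\}$. Then
\begin{equation}\label{eq:cancel}
E(x_jp_j)=0 .
\end{equation}
Among those who answer question $j$, the sign $x_j$ is therefore symmetric, although its population mean is $\rho$.

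Draw subjects independently in this way. Give them structural values $(x_1,\ldots,x_k,0,\ldots,0)$ in one population and the negatives of these in another. By \eqref{eq:cancel}, the observed data have the same law in both. The expected means differ by $2\rho$ in $k$ coordinates, so every estimator has worst-case average squared error at least $\rho^2k/L$.

Hence, given only bounded entries and rank $k$, the order in Theorem~3 of Mao, Wang and Yang (2019) cannot be improved beyond its logarithm once the logistic model is dropped. In this example each factor is measured by one question. Faster rates require each factor to be measured by many.

\subsection{Estimation of the Loadings}

Suppose that $V$ belongs to a known compact family $\cV$. Split the subjects into two folds by independent fair coins. For a fold $U$, and for disjoint sets $J,K\subset[L]$ with $|J|=k+1$ and $|K|=k$, define
\[
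\wh\Gamma_{JK}=\frac2N\sum_{i\notin U}\frac{I_i}{\pi_i}\Big(\prod_{j\in J\cup K}r_{ij}\Big)y_{iJ}y_{iK}\T .
\]
Whatever the response probabilities are, the columns of $E\wh\Gamma_{JK}$ lie in the column space of $V_J$. This is a version of the classical tetrad relations (Anderson and Rubin, 1956). For $W\in\cV$, define $g_J(W)\in\R^{k+1}$ by $g_J(W)\T z=\det(W_J,z)$ for all $z$. We take a measurable minimizer
\begin{equation}\label{eq:Vhat}
\wh V^U\in\arg\min_{W\in\cV}\sum_{J,K}\|g_J(W)\T\wh\Gamma_{JK}\|^2 .
\end{equation}

\subsection{Construction of the Weights}\label{sec:weights}

We need a weight $\omega_W(S)$ that vanishes when $\rank W_S<k$ and has expectation close to one for all admissible $p$. Assume $q>1/2$, and put $\lambda=1/q-1\in(0,1)$.

If $W$ is in general position, define for $m=1,\ldots,k$
\[
\zeta_m=-\lambda+\mathrm{i}\,t_m,\qquad t_m=\frac{(1-\lambda)(m-1)}{2k\sqrt L},\qquad A_m=\prod_{m'\ne m}\frac{1-\zeta_{m'}}{\zeta_m-\zeta_{m'}},
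\]
where $\mathrm{i}^2=-1$, and let
\begin{equation}\label{eq:w1}
\omega_W(S)=1-\operatorname{Re}\sum_{m=1}^kA_m\zeta_m^{|S|}.
\end{equation}
This weight depends only on the number of answers. For $k=1$ it is $1-(-\lambda)^{|S|}$. A real perturbation of $-\lambda$ would affect the base of the exponential bias to first order, while an imaginary one does so only to second order. This lets us space the nodes at order $L^{-1/2}$, which gives the optimal power of $L$.

If $W$ is not in general position, let
\begin{equation}\label{eq:w2}
\omega_W(S)=1-G_W(\mathbf 1_S/q),\qquad G_W(z)=\sum_{T:\,\rank W_T<k}\ \prod_{j\in T}z_j\prod_{j\notin T}(1-z_j),
\end{equation}
where $\mathbf 1_S$ is the indicator vector of $S$.

\subsection{Estimation of $\theta_j$}

For a sampled subject $i$ in fold $U$, put $W=\wh V^U$ and $\wh a_i=\omega_W(S_i)\,WW_{S_i}^+y_{iS_i}$. The estimator is
\begin{equation}\label{eq:est}
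\wh\theta=\frac1N\sum_{i=1}^N\frac{I_i}{\pi_i}\,\wh a_i .
\end{equation}
No response model is fitted. Regression on estimated loadings is as in Imbens et al.\ (2021) and Lei and Ross (2023), and the two folds are standard cross-fitting. The weight compensates for the subjects whose regression cannot be run.

For comparison, row-by-row completion in general position corresponds to the weight $\mathbf 1(|S|\ge k)$. When all $p_j=p_-$, its expectation falls short of one by order $L^{k-1}(1-p_-)^L$. For \eqref{eq:w1}, the worst-case discrepancy is $O(L^{(k-1)/2}\rho^L)$, and $\rho<1-p_-$.

\section{Asymptotic Properties}

We use the following conditions.
\begin{enumerate}
\item[C1] The errors $\epsilon_{ij}$ have fixed laws with mean zero and variance at most $\sigma^2$. They may be degenerate.
\item[C2] Sampling is Poisson. The $\pi_i$ are known and non-random, with $\sum_i\pi_i=n\ge1$ and $c_\pi n/N\le\pi_i\le1/2$ for a constant $c_\pi>0$.
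\item[C3] All the variables $I_i$, $r_{ij}$ and $\epsilon_{ij}$ are mutually independent. Each $p_{ij}$ lies in $[p_-,p_+]$, where $0<p_-<p_+\le1$ are known constants.
\item[C4] We have $\|u_i\|\le1$, and the smallest eigenvalue of $N^{-1}\sum_iu_iu_i\T$ is at least $c_0$. Here $0<c_0\le1/(4k)$ and $N\ge2k$.
\item[C5] We have $\|v_j\|\le1$, and the smallest eigenvalue of $L^{-1}V\T V$ is at least $c_0$. Every $k\times k$ minor of $V$ is either zero or at least $c_0L^{-\kappa}$ in absolute value, for a constant $\kappa\ge0$.
\end{enumerate}

Conditions C1--C3 are close to those of Mao, Wang and Yang (2019), with the logistic model removed and only two moments required. The choice $p_+=1$ imposes just a lower bound on the response probabilities. Conditions C4 and C5 say that the factors are pervasive, which excludes the example in Section~\ref{sec:nonid}. The restriction on minors is mild. Loadings drawn independently and uniformly from the unit sphere are in general position and satisfy C5 with probability tending to one if $\kappa>k$, since each minor is smaller than $t$ in absolute value with probability $O(t)$.

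For a family $\cV$ of loading matrices, define
\[
\cR(\cV)=\inf_{\wh\theta}\ \sup\ \frac1L\sum_{j=1}^LE(\wh\theta_j-\theta_j)^2 .
\]
The supremum is over $V\in\cV$, factors satisfying C4 and probabilities satisfying C3. Outside Theorems~3 and~4 and their proofs, positive constants $c,C$ and those implicit in $\asymp$ depend only on $k,p_-,p_+,\sigma,c_\pi,c_0$ and $\kappa$.

\begin{theorem}\label{thm:lower}
Assume C1--C4. For every $V$ such that the smallest eigenvalue of $L^{-1}V\T V$ is at least $c_0$,
\[
\cR(\{V\})\ge c_0\max\Big\{\frac{Z(V)}{4k^2},\ \frac1{96(n+2)}\Big\}.
\]
\end{theorem}

The first term comes from two priors under which the data have exactly the same law. It holds for noiseless answers and known loadings, and no increase in the sample size removes it.

\begin{theorem}\label{thm:upper}
Assume C1--C4, $p_-+p_+>1$ and $L\ge2(k+1)/c_0$. Let $\cV$ be a nonempty closed family of matrices satisfying C5.
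\begin{enumerate}
\item[(a)] If every member of $\cV$ is in general position, then
\[
\cR(\cV)\asymp n^{-1}+L^{k-1}\rho^{2L}.
\]
\item[(b)] In all cases, with $\bar Z=\sup_{V\in\cV}Z(V)$,
\[
c\,(n^{-1}+\bar Z)\le\cR(\cV)\le C\,(n^{-1}+L^{k-1}\bar Z).
\]
\end{enumerate}
The estimator \eqref{eq:est} attains both upper bounds.
\end{theorem}

No relation between $n$ and $L$ is needed. Part (a) applies both to a single matrix and to the family of all matrices in general position satisfying C5. Knowing the loadings therefore does not change the rate. Part (b) covers questionnaires organized in blocks. For example, if each factor is measured by its own block of $L/k$ questions, then $Z(V)\asymp\rho^{2L/k}$.

\begin{corollary}
Under the conditions of Theorem~\ref{thm:upper}(a), as $n\to\infty$, we have $\cR(\cV)=O(n^{-1})$ if and only if
\[
L\ge\frac{\log n+(k-1)\log\log n}{2\log(1/\rho)}-O(1).
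\]
\end{corollary}

We next allow any rank $1\le k<L$ and ask how large it can be. Let $\gamma=p_-/p_+$, and define
\begin{equation}\label{eq:beta}
\beta=\beta(L,k)=\min_{\deg P<L-k}\ \max_{\ell=0,\ldots,L-1}|1-\gamma^\ell P(\ell)|,
\end{equation}
where $P$ ranges over real polynomials. For a known $V$, let $\cR_j(V)$ be the minimax mean squared error for $\theta_j$. Here the supremum is over probabilities satisfying C3 and factors satisfying $\max_i\|Vu_i\|_\infty\le1$. Conditions C4, C5 and $p_-+p_+>1$ are not imposed.

\begin{theorem}\label{thm:exact}
Assume C1--C3 and $1\le k<L$.
\begin{enumerate}
\item[(a)] For every $V$ in general position and every $j$, we have $\cR_j(V)\le\rho^2\beta^2+C_V/n$, where $C_V$ does not depend on $n$ or $N$.
\item[(b)] For every $\eta>0$, there is a $V$ in general position such that $\cR_L(V)\ge\rho^2\beta^2-\eta$ for all $n$ and $N$.
\end{enumerate}
\end{theorem}

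Thus $\rho\beta$ is exactly the worst-case error that remains in an arbitrarily large sample. Without low rank this error is $\rho$: the estimator based on $r_{ij}y_{ij}/q$ has bias at most $\rho$, and Section~\ref{sec:nonid} gives the converse. So $\beta$ is the factor gained from the low-rank structure.

\begin{theorem}\label{thm:phase}
Fix $p_-$ and $p_+$, and let $L\to\infty$ with $1\le k<L$ and $k/L\to\alpha$. There is a constant $c>0$ such that, for all large $L$,
\[
\beta\le e^{-cL}\quad\text{if }\alpha<\frac{2p_-}{p_-+p_+},\qquad\qquad
\beta\ge1-e^{-cL}\quad\text{if }\alpha>\frac{2p_-}{p_-+p_+}.
\]
\end{theorem}

For example, take $p_-=0.3$, $p_+=1$ and $k/L\to0.4$. A subject whose response probabilities all equal $0.3$ answers fewer than $k$ questions with probability tending to one. Almost no row of a population of such subjects can be completed. Yet the threshold is $6/13>0.4$, so the means are determined up to an exponentially small error in every admissible population.

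\section{Concluding Remarks}

For loadings in general position, low rank can replace a response model at a cost of order $L^{k-1}\rho^{2L}$, and no estimator pays less. The results have several limits. They rely on known $k$, $p_-$ and $p_+$, and on independent responses across questions given the subject, which excludes break-offs. Theorem~\ref{thm:upper} leaves a factor $L^{k-1}$ open outside general position and does not treat $p_-+p_+\le1$. We have not given an efficient algorithm for the minimization in \eqref{eq:Vhat}. Finally, Theorems~\ref{thm:exact} and~\ref{thm:phase} concern identification. The constant $C_V$ may grow very fast with $L$, and the least favorable loadings are ill-conditioned. The threshold for well-conditioned loadings could be larger.

\appendix
\section*{Supplementary Materials}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of Theorem~\ref{thm:lower}}

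Write $\|\Xi\|$ for the total variation norm of a signed measure.

\begin{lemma}\label{lem:hidden}
Assume C1--C3. Let $\mathcal U\subset\R^k$ be compact, and let $\Xi$ be a nonzero finite signed measure on $[p_-,p_+]^L\times\mathcal U$. Suppose that
\begin{equation}\label{eq:hidden}
\int p^Tf(V_Tu)\,d\Xi(p,u)=0\quad\text{for all $T\subset[L]$ and bounded measurable $f$.}
\end{equation}
Let the parameters $(p_i,u_i)$ of $N_1$ subjects range over $[p_-,p_+]^L\times\mathcal U$, and fix those of the others. Then every estimator satisfies, for every $J\subset[L]$,
\[
\sup E\|\wh\theta_J-\theta_J\|^2\ge\frac{N_1^2}{N^2}\,\frac{\|V_J\int u\,d\Xi\|^2}{\|\Xi\|^2}.
\]
\end{lemma}

\begin{proof}
Taking $T=\emptyset$ shows that $\Xi$ has total mass zero. Hence $\Pi_\pm=2\Xi_\pm/\|\Xi\|$ are probability measures, where $\Xi_\pm$ are the positive and negative parts of $\Xi$. Given $(p,u)$, the probability that $S_i=S$ and $y_{iS}$ lies in a Borel set $A$ is
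\[
\sum_{T\supset S}(-1)^{|T\setminus S|}\,p^T\Pr(V_Su+\epsilon_{iS}\in A).
\]
Every term has the form in \eqref{eq:hidden}. Draw the $N_1$ free subjects independently from $\Pi_+$, or independently from $\Pi_-$. The data then have the same law under both priors, so $E_+\wh\theta_J=E_-\wh\theta_J$ whenever the risk is finite. On the other hand,
\[
E_+\theta_J-E_-\theta_J=\frac{2N_1}{N\|\Xi\|}\,V_J\int u\,d\Xi .
\]
Under one of the priors, $\|E(\wh\theta_J-\theta_J)\|$ is at least half the norm of this vector. Jensen's inequality completes the proof.
\end{proof}

To prove the theorem, assign each coordinate vector of $\R^k$ as the factor of $\lfloor N/(2k)\rfloor\ge N/(4k)$ subjects. Then C4 holds whenever the remaining $N_1\ge N/2$ factors lie in the unit ball.

\emph{The term $Z(V)$.} Take $x_j$ and $p_j$ as in Section~\ref{sec:nonid}, and let $u$ be independent of them and uniform on the unit sphere. Let $Q_S$ be the orthogonal projection onto the kernel of $V_S$. For a unit vector $e$, put
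\[
F=\sum_{S\subset[L]}\rho^{L-|S|}\prod_{j\in S}(x_j-\rho)\;e\T Q_Su,
\]
and define $\Xi$ by $\int\varphi\,d\Xi=E\{\varphi(p,u)\,F\prod_{j=1}^Lx_j\}$.

We check \eqref{eq:hidden} for each term $S$ of $F$. If some $j$ belongs to $T\setminus S$, the expectation contains the factor $E(x_jp_j)=0$. If $T\subset S$, the reflection $u\mapsto u-2Q_Su$ preserves $V_Tu$ and the law of $u$, and it changes the sign of $e\T Q_Su$. The expectation is again zero.

The products $\prod_{j\in S}(x_j-\rho)$ are orthogonal. Also $E(x_j-\rho)^2=E\{x_j(x_j-\rho)\}=1-\rho^2$, and $E(uu\T)$ is $1/k$ times the identity. It follows that
\[
\int e\T u\,d\Xi=E(F^2)=\frac1k\sum_S(1-\rho^2)^{|S|}\rho^{2(L-|S|)}\,e\T Q_Se=:b(e).
\]
The trace of $Q_S$ is at least one when $\rank V_S<k$. Summing over the coordinate vectors shows that $b(e)\ge Z(V)/k^2$ for one of them. For this $e$ we have
\[
\|\Xi\|=E|F|\le b(e)^{1/2},\qquad \Big\|V\int u\,d\Xi\Big\|^2\ge c_0L\,b(e)^2 .
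\]
Lemma~\ref{lem:hidden} with $J=[L]$ gives $\cR(\{V\})\ge c_0Z(V)/(4k^2)$.

\emph{The term $n^{-1}$.} Set all $p_{ij}=p_-$. Let $t$ be uniform on $[0,1]$, and give the free subjects the factors $\xi_ie$, where the $\xi_i$ are independent Bernoulli$(t)$ variables given $t$. Reveal all the errors and the values $\xi_i$ of the $m$ free subjects in the sample.

The posterior variance of $\sum_i\xi_i$ is at least $(N_1-m)^2$ times that of $t$. Given $m$, the posterior variance of $t$ has mean $1/\{6(m+2)\}$. We have $Em\le n$ and $N_1-Em\ge N/4$. By the Cauchy--Schwarz inequality, the Bayes risk is at least
\[
\frac{c_0}{N^2}\,E\frac{(N_1-m)^2}{6(m+2)}\ge\frac{c_0}{N^2}\,\frac{(N_1-Em)^2}{6(Em+2)}\ge\frac{c_0}{96(n+2)} .
\]
This proves Theorem~\ref{thm:lower}. \qed

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~1}

The conditions of Theorem~\ref{thm:upper} hold throughout this subsection. The rows of $W$ are denoted by $w_j\T$.

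\begin{lemma}\label{lem:weights}
Let $W$ satisfy C5, and let $\omega=\omega_W$. Then $\omega(S)=0$ whenever $\rank W_S<k$. For every $p\in[p_-,p_+]^L$,
\[
E_p(\omega-1)^2\le Ce^{-cL},\qquad
(E_p\omega-1)^2\le\begin{cases}CL^{k-1}\rho^{2L}&\text{in general position},\\ CL^{k-1}Z(W)&\text{otherwise}.\end{cases}
\]
\end{lemma}

\begin{proof}
Consider \eqref{eq:w1} first. Lagrange interpolation of $z^s$ at the nodes $\zeta_m$, evaluated at $z=1$, gives $\sum_mA_m\zeta_m^s=1$ for $0\le s<k$. So $\omega(S)=0$ for $|S|<k$. The spacing of the nodes gives $|A_m|\le CL^{(k-1)/2}$. By independence,
\[
|E_p\zeta_m^{|S|}|=\prod_{j=1}^L\Big|1-\frac{p_j}q+\mathrm{i}\,p_jt_m\Big|\le(\rho^2+L^{-1})^{L/2}\le e^{1/(2\rho^2)}\rho^L .
\]
Since $|\zeta_m|\le(1+\lambda)/2<1$, we also have
\[
E_p|\zeta_m|^{2|S|}\le\{1-p_-(1-|\zeta_m|^2)\}^L\le e^{-cL}.
\]
Both bounds follow.

Now consider \eqref{eq:w2}. If $\rank W_S<k$, the nonzero terms of $G_W(\mathbf 1_S/q)$ have $T\subset S$, and every subset of $S$ occurs in the sum. These terms add up to one, so $\omega(S)=0$.

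Given a set $T$, scan it in increasing order and keep each index whose row is outside the span of the rows already kept. For a set $B$ of linearly independent rows, define
\[
O_B=\big\{j\notin B:\ w_j\notin\operatorname{span}(w_{j'}:j'\in B,\ j'<j)\big\}.
\]
The scan returns $B$ if and only if $B\subset T$ and $T\cap O_B=\emptyset$. Grouping the terms of $G_W$ by the result of the scan gives
\[
G_W(z)=\sum_B\ \prod_{j\in B}z_j\prod_{j\in O_B}(1-z_j).
\]
The sum is over the independent sets with $|B|<k$, of which there are at most $kL^{k-1}$. In particular,
\[
Z(W)=\sum_B(1-\rho^2)^{|B|}\rho^{2|O_B|}.
\]
By multilinearity, $|E_p\omega-1|=|G_W(p/q)|\le2^k\sum_B\rho^{|O_B|}$. The Cauchy--Schwarz inequality now gives the bound $CL^{k-1}Z(W)$.

Finally, choose a unit vector $e$ orthogonal to the rows in $B$. It is orthogonal to every row outside $O_B$, so C5 gives $c_0L\le\|We\|^2\le|O_B|$. The term of $G_W(\mathbf 1_S/q)$ indexed by $B$ therefore has second moment at most $4^k\{1-p_-(1-\lambda^2)\}^{c_0L}$. Summing over $B$ proves $E_p(\omega-1)^2\le Ce^{-cL}$.
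\end{proof}

\begin{lemma}\label{lem:loadings}
Let $W=\wh V^U$ be given by \eqref{eq:Vhat}. Let $D$ be the residual of $V$ after projection onto the column space of $W$. Then $E\|D\|_F^2\le CL/n$.
\end{lemma}

\begin{proof}
Expectations here include the fold assignment. Since $J$ and $K$ are disjoint,
\[
\Gamma_{JK}:=E\wh\Gamma_{JK}=V_J\Sigma_{JK}V_K\T,\qquad \Sigma_{JK}=\frac1N\sum_ip_i^{J\cup K}u_iu_i\T .
\]
The smallest eigenvalue of $\Sigma_{JK}$ is at least $c_0p_-^{2k+1}$. Independence gives
\[
E\|\wh\Gamma_{JK}-\Gamma_{JK}\|_F^2\le\frac1{N^2}\sum_i\frac2{\pi_i}\,E\|y_{iJ}\|^2\,E\|y_{iK}\|^2\le\frac Cn .
\]
Thus $\Delta^2=\sum_{J,K}\|\wh\Gamma_{JK}-\Gamma_{JK}\|_F^2$ satisfies $E\Delta^2\le CL^{2k+1}/n$.

Hadamard's inequality gives $\|g_J\|^2\le k+1$ on $\cV$, and $g_J(V)\T\Gamma_{JK}=0$. So the criterion in \eqref{eq:Vhat} is at most $(k+1)\Delta^2$ at $V$, and hence also at $W$. By the triangle inequality,
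\[
\sum_{J,K}\|g_J(W)\T\Gamma_{JK}\|^2\le4(k+1)\Delta^2 .
\]
The smallest singular value of $V_K$ is at least $k^{-(k-1)/2}|\det V_K|$. Therefore
\begin{equation}\label{eq:CB}
\sum_J\|g_J(W)\T V_J\|^2\sum_{K:\,K\cap J=\emptyset}(\det V_K)^2\le C\Delta^2 .
\end{equation}
By the Cauchy--Binet formula, the inner sum equals
\[
\det(V_{J^c}\T V_{J^c})\ge(c_0L-k-1)^k\ge(c_0L/2)^k .
\]
Apply the same formula to the matrix $(W,z)$ for each column $z$ of $V$, and add. This gives
\[
\sum_J\|g_J(W)\T V_J\|^2=\det(W\T W)\,\|D\|_F^2\ge(c_0L)^k\|D\|_F^2 .
\]
Substitution in \eqref{eq:CB} yields $\|D\|_F^2\le CL^{-2k}\Delta^2$, as required.
\end{proof}

The lower bounds in Theorem~\ref{thm:upper} follow from Theorem~\ref{thm:lower}. For the upper bounds, let $b^2=L^{k-1}\rho^{2L}$ in case (a) and $b^2=L^{k-1}\bar Z$ in case (b). Lemma~\ref{lem:weights} gives $(E_p\omega_W-1)^2\le Cb^2$ for every $W\in\cV$.

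Fix a fold $U$. Condition on the fold assignment and on all variables of the subjects outside $U$. Then $W=\wh V^U$ and $D$ are fixed, while the variables of the subjects in $U$ keep their original laws. For $i\in U$, define $\wh a_i$ whether or not $i$ is sampled, and put $H_i=\omega_W(S_i)WW_{S_i}^+$.

We first show that
\begin{equation}\label{eq:H}
E\|H_i\|_F^2\le C .
\end{equation}
Let $\Lambda_i$ be the smallest eigenvalue of $\sum_jr_{ij}w_jw_j\T$. When $\omega_W(S_i)\ne0$, we have $\|H_i\|_F^2\le\omega_W(S_i)^2L/\Lambda_i$. Hoeffding's inequality, applied to each of the $k^2$ entries, shows that the event $\mathcal B=\{\Lambda_i<p_-c_0L/2\}$ has probability at most $Ce^{-cL}$. By Lemma~\ref{lem:weights}, the complement of $\mathcal B$ contributes at most $C$ to \eqref{eq:H}.

If $\omega_W(S_i)\ne0$, then $W_{S_i}$ has a nonzero $k\times k$ minor, and C5 gives $\Lambda_i\ge cL^{-2\kappa}$. The contribution of $\mathcal B$ is therefore at most
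\[
CL^{1+2\kappa}\big[\Pr(\mathcal B)+E\{\omega_W(S_i)-1\}^2\big]\le CL^{1+2\kappa}e^{-cL}\le C .
\]
This proves \eqref{eq:H}.

Write $a_i=Wz_i+d_i$, where $d_i=Du_i$ is orthogonal to the columns of $W$. Both summands have norm at most $\sqrt L$, and $\|d_i\|\le\|D\|_F$. The weight vanishes unless $W_{S_i}$ has full column rank, so
\[
\wh a_i=\omega_W(S_i)Wz_i+H_id_{iS_i}+H_i\epsilon_{iS_i}.
\]
The errors are independent of $S_i$. Hence Lemma~\ref{lem:weights} and \eqref{eq:H} give
\[
E\|\wh a_i\|^2\le CL,\qquad\|E\wh a_i-a_i\|\le C(\sqrt L\,b+\|D\|_F).
\]
By conditional independence and C2,
\[
E\Big\|\frac1N\sum_{i\in U}\Big(\frac{I_i}{\pi_i}\wh a_i-a_i\Big)\Big\|^2\le C\Big(\frac Ln+Lb^2+\|D\|_F^2\Big).
\]
Remove the conditioning using Lemma~\ref{lem:loadings}, and add the two folds. Finally,
\[
E\Big\|\theta-\frac1N\sum_ia_i\Big\|^2\le\frac{\sigma^2L}N\le\frac{\sigma^2L}n .
\]
Thus $L^{-1}E\|\wh\theta-\theta\|^2\le C(n^{-1}+b^2)$, which proves Theorem~\ref{thm:upper}. \qed

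For Corollary~1, part (a) shows that the risk is $O(n^{-1})$ if and only if
\[
2L\log(1/\rho)-(k-1)\log L\ge\log n-O(1).
\]
For large $L$, the left side is increasing with slope bounded away from zero. At $L=\{\log n+(k-1)\log\log n\}/\{2\log(1/\rho)\}$ it equals $\log n+O(1)$. The corollary follows. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Put $M=L-1$. For a vertex $p\in\{p_-,p_+\}^M$, let $\ell(p)$ be the number of coordinates equal to $p_-$.

\emph{Part (a).} We may take $j=L$. Let $P$ attain the minimum in \eqref{eq:beta}. On the vertices, $\gamma^{\ell(p)}=\prod_{j\le M}(p_j/p_+)$, and $\ell(p)$ is an affine function of the reciprocals $1/p_j$. Each reciprocal takes two values, so $P(\ell(p))$ can be written as a multilinear polynomial in them of degree at most $M-k$. Consequently there are coefficients $c_T$ such that, on the vertices,
\[
\gamma^{\ell(p)}P(\ell(p))=\sum_{T\subset[M],\ |T|\ge k}c_T\,p^T .
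\]
For $S\subset[M]$, define $\omega(S)=\sum_{T\subset S,\,|T|\ge k}c_T$. This vanishes for $|S|<k$, and $E_p\omega=\sum_Tc_Tp^T$. A multilinear function attains its extremes over a box at vertices. Thus $|E_p\omega-1|\le\beta$ throughout $[p_-,p_+]^M$.

With $S=S_i\cap[M]$, let
\[
\wh a_{iL}=\frac{r_{iL}}q\,y_{iL}+\Big(1-\frac{r_{iL}}q\Big)\,\omega(S)\,v_L\T V_S^+y_{iS}.
\]
General position and independence give
\[
E\wh a_{iL}-a_{iL}=(1-p_{iL}/q)\,(E_{p_i}\omega-1)\,a_{iL},
\]
which is at most $\rho\beta$ in absolute value. There are finitely many sets $S$, so the second moments of $\wh a_{iL}$ are bounded uniformly in $i$ and in the parameters. The error $N^{-1}\sum_i(I_i\wh a_{iL}/\pi_i-y_{iL})$ is a sum of independent terms. Its mean is at most $\rho\beta$ in absolute value, and its variance is at most $C_V/n$.

\emph{Part (b).} Assume $\beta>0$, since otherwise there is nothing to prove. Formula \eqref{eq:beta} is a distance to a subspace in the maximum norm. By duality, there are real numbers $\mu_0,\ldots,\mu_M$ such that
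\begin{equation}\label{eq:dual}
\sum_\ell|\mu_\ell|\le1,\qquad\sum_\ell\mu_\ell=\beta,\qquad\sum_\ell\mu_\ell\gamma^\ell P(\ell)=0\quad\text{if }\deg P\le M-k .
\end{equation}
Spread $\mu_\ell$ evenly over the vertices with $\ell(p)=\ell$, and call the resulting signed measure $\mu$.

We have $p^T=p_+^M\gamma^{\ell(p)}\prod_{j\in[M]\setminus T}p_j^{-1}$. A product of $s$ distinct indicators $\mathbf 1(p_j=p_-)$ averages to $\binom{\ell}{s}/\binom Ms$ over level $\ell$. Hence the level average of $p^T$ is $\gamma^\ell$ times a polynomial in $\ell$ of degree at most $M-|T|$. By \eqref{eq:dual}, $\int p^Td\mu=0$ for $|T|\ge k$.

The monomials $p^T$ form a basis for functions on the vertices. Expanding $\mu$ in the dual basis gives
\[
\mu=\sum_{S\subset[M],\ |S|<k}\mu^S,\qquad\int p^Td\mu^S=0\quad\text{for }T\ne S .
\]
For the last coordinate $p_L$, let $\nu$ have mass $(1+\rho)/2$ at $p_-$ and mass $-(1-\rho)/2$ at $p_+$. Then $\|\nu\|=1$, $\int d\nu=\rho$ and $\int p_L\,d\nu=0$.

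For $0<\varepsilon\le1$ and $s_j=j/L$, choose the loadings
\[
v_j=k^{-1}(1,s_j,\ldots,s_j^{k-2},\varepsilon s_j^{k-1})\T\quad(j\le M),\qquad v_L=e_k,
\]
where $e_k$ is the last coordinate vector. For $k=1$, this means $v_j=\varepsilon$ for $j\le M$. Vandermonde determinants show that $V$ is in general position. For $S\subset[M]$ with $|S|<k$, the first $k-1$ columns of $V_S$ have full row rank. So there is a vector $h_S=e_k+O(\varepsilon)$, with last coordinate equal to one, such that $V_Sh_S=0$.

Fix $0<\delta<1/2$. For a vector $h$, let $\tau_h$ be half the uniform law on $(1-\delta)h+[-\delta,\delta]^k$ minus half the uniform law on $-(1-\delta)h+[-\delta,\delta]^k$. Define
\[
\Xi=\nu\otimes\sum_{|S|<k}\mu^S\otimes\tau_{h_S}.
\]
For small $\varepsilon$, each $\tau_{h_S}$ is supported in $[-1,1]^k$, on which $\|Vu\|_\infty\le1$.

We check \eqref{eq:hidden}. If $L\in T$, the integral vanishes because of $\nu$. Otherwise only the term $S=T$ can contribute, and it vanishes because $V_Th_T=0$. Next,
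\[
\int v_L\T u\,d\Xi=\rho(1-\delta)\sum_S\int d\mu^S=\rho(1-\delta)\beta .
\]
As $\varepsilon\to0$, each $\tau_{h_S}$ tends to $\tau_{e_k}$ in total variation. Therefore $\|\Xi\|\le\|\mu\|+o(1)\le1+o(1)$. Apply Lemma~\ref{lem:hidden} with $N_1=N$ and $J=\{L\}$. Choosing first $\delta$ and then $\varepsilon$ small proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:phase}}

Keep $M=L-1$ and put $m=L-k$, so that $m/M\to1-\alpha$. The stated threshold equals $1-\rho$. Define
\[
\phi(z)=\Big|\frac{z-\gamma}{1-\gamma z}\Big|,\qquad\text{so that}\qquad\phi(z)^2=1+\frac{(|z|^2-1)(1-\gamma^2)}{|1-\gamma z|^2}.
\]
This function equals one on the unit circle. The radial derivative of $\log\phi$ at $z=1$ is $(1+\gamma)/(1-\gamma)=1/\rho$.

\emph{The case $\alpha<1-\rho$.} Fix $\tau\in(\rho,1-\alpha)$, so that $m\ge\tau M$ for large $L$. With $\mu_\ell$ as in \eqref{eq:dual}, let $F(z)=\sum_{\ell=0}^M\mu_\ell z^\ell$. Then $F(1)=\beta$, $|F|\le1$ on the unit circle, and $F$ has a zero of order at least $m$ at $\gamma$.

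The maximum principle gives $|F|\le\phi^m$ inside the unit disc and $|F(z)|\le|z|^M$ outside it. Thus
\[
\log\frac{|F(z)|}{|z|^M}\le\begin{cases}M\psi(z),&0<|z|<1,\\0,&|z|\ge1,\end{cases}\qquad\psi(z)=\tau\log\phi(z)-\log|z| .
\]
The function $\psi$ vanishes on the unit circle and has radial derivative $\tau/\rho-1>0$ at $z=1$. It is therefore negative at all points of the open unit disc near $1$.

Choose a small circle centered at $1$, not depending on $L$. On this circle $\log|F(z)/z^M|$ is nonpositive, and on a fixed arc it is at most $-cM$. By subharmonicity, $\log\beta=\log|F(1)|\le-c'M$ for some $c'>0$.

\emph{The case $\alpha>1-\rho$.} Fix $\tau\in(1-\alpha,\rho)$, so that $m\le\tau M$ for large $L$. Let $P$ attain the minimum in \eqref{eq:beta}, and put $f_\ell=\gamma^\ell P(\ell)$ for all $\ell\ge0$. Since $\deg P<m$,
\[
\sum_{\ell\ge0}f_\ell z^\ell=\frac{R(z)}{(1-\gamma z)^m}\qquad(|z|<1/\gamma)
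\]
for a polynomial $R$ of degree less than $m$. The modulus of this function is $\phi(z)^m|R(z)/(z-\gamma)^m|$.

On $|z|>\gamma$, the Laurent series of $R(z)/(z-\gamma)^m$ contains only negative powers. Its mean square on the circle $|z|=s$ is therefore nonincreasing in $s$. Also $\phi(z)\le\phi(s)$ on that circle when $1<s<1/\gamma$. Parseval's identity gives
\[
\sum_{\ell\ge0}f_\ell^2s^{2\ell}\le\phi(s)^{2m}\sum_{\ell\ge0}f_\ell^2 .
\]
Because $\tau<\rho$, we can fix $s>1$ close to one with $\phi(s)^\tau<s$. It follows that
\[
\sum_{\ell\ge M}f_\ell^2\le e^{-cM}\sum_{\ell\ge0}f_\ell^2
\]
for some $c>0$. The choice $P=0$ shows that $\beta\le1$, so $|f_\ell|\le2$ for $\ell\le M$. Hence $f_M^2\le4Me^{-cM}/(1-e^{-cM})$. Since $\beta\ge1-|f_M|$, the proof is complete. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
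\item Abadie, A., Agarwal, A., Dwivedi, R. and Shah, A. (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.
\item Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.} 5, 111--150.
\item Chen, X., Niu, X., Xu, G. and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \emph{Econometrica} 81, 535--580.
\item Davezies, L., D'Haultf{\oe}uille, X. and Laage, L. (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.
\item Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.
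\item Imbens, G., Kallus, N. and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.
\item Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
\item Lei, L. and Ross, B. (2023). Estimating counterfactual matrix means with short panel data. arXiv:2312.07520.
\item Link, W. A. (2003). Nonidentifiability of population size from capture--recapture data with heterogeneous detection probabilities. \emph{Biometrics} 59, 1123--1130.
\item Mao, X., Wang, H., Wang, Z. and Yang, S. (2024). Mixed matrix completion in complex survey sampling under heterogeneous missingness. arXiv:2402.03954.
\item Mao, X., Wang, Z. and Yang, S. (2019). Matrix completion for survey data prediction with multivariate missingness. arXiv:1907.08360.
\item Mehrotra, A., Tran, P., Vu, V. H. and Zampetakis, M. (2026). Improved guarantees for heterogeneous treatment-effect estimation via matrix completion. arXiv:2605.30319.
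\item Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? \emph{Constr. Approx.} 1, 71--91.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. Conference on Learning Theory}.
\item Salem, R. and Zygmund, A. (1947). On lacunary trigonometric series. \emph{Proc. Natl. Acad. Sci. USA} 33, 333--338.
\item Wang, J., Wong, R. K. W., Mao, X. and Chan, K. C. G. (2021). Matrix completion with model-free weighting. arXiv:2106.05850.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 857--883.
\end{list}

\end{document}
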